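# A Short Proof of the Margin–Overlap Lower Bound in Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the minimax regret bound of CausalSmith [2026] for offline policy learning under a margin condition and joint overlap decay,

$$M_n(\alpha,\gamma)\ge c\,n^{-r_\star},\qquad r_\star=\frac{1+\alpha}{2+\alpha+\beta},\qquad \beta=\frac{\alpha\gamma}{1+\alpha}.$$

The proof applies the classical no-free-lunch pairing to noiseless randomized experiments. It uses no divergence, testing inequality, balancing of exponents, or case analysis. Under weaker hypotheses it gives the stronger conclusion $M_n(\alpha,\gamma)\ge1$ for every $n$. The reason is that the law class leaves the oracle policy unrestricted. A second short argument proves the rate $n^{-r_\star}$, with an explicit constant, even when the oracle is required to lie in the policy class.

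## 1 Introduction

An offline policy learner uses $n$ observations of covariates, treatments, and outcomes to decide whom to treat. Its regret is the welfare it loses relative to the oracle, which treats wherever the conditional treatment contrast is nonnegative. CausalSmith [2026] studies a class $\mathcal P_{\alpha,\gamma}$ of laws that limits the probability of small contrasts, and the probability that small contrasts coincide with weak overlap. The main result of that paper, its Theorem 3, states that the minimax regret over this class is at least $c\,n^{-r_\star}$ for all large $n$.

The original proof calibrates the mass, contrast, and propensity of a small block and checks class membership in several parameter regimes. It then computes and tensorizes a chi-square divergence, derives a testing bound, and converts testing error into regret.

The theorem follows from a much smaller argument. The margin and overlap-decay conditions concern only contrasts of size at most $u_0<2$, so they hold automatically when the contrast is $\pm2$ everywhere. Split the covariate space into $k$ equal cells and give each cell a sign. A sample visits at most $n$ cells. Reversing the signs on the other cells leaves the data unchanged and reverses the correct decision there. The regrets under the two sign patterns therefore sum to at least $2(1-n/k)$. Averaging over patterns and letting $k\to\infty$ gives Theorem 1:

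$$M_n(\alpha,\gamma)\ge1\ge n^{-r_\star}\qquad\text{for every }n\ge1.$$

The original theorem is thus correct, but its exponent does not describe the minimax regret over the stated class, which does not tend to zero.

The original construction also says something beyond the theorem's statement: it survives the restriction to laws whose oracle lies in the policy class, provided that class contains two particular rules. Theorem 2 recovers this too, for every policy class with at least three members. Its proof keeps the original scales, but uses a constant propensity and replaces the divergence and testing steps by one pointwise inequality. Each of Theorems 1 and 2 implies the original theorem on its own, and neither relies on a cited result.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 state the two bounds, and Section 6 discusses their scope. The proofs are in Appendix B.

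## 2 Related Literature

Two lines of work supply the ideas used here.

The first is the no-free-lunch argument in classification. Randomizing labels over a support much larger than the sample is classical; see Devroye [1982] and Devroye et al. [1996, Chapter 7]. Pairing labelings that agree on the sample is the device used by Shalev-Shwartz and Ben-David [2014, Section 5.1]. In treatment choice, Stoye [2009] shows that, absent restrictions across covariate values, minimax regret leads to no-data rules as the covariate support grows. The pairing behind Theorem 1 belongs to this literature. Our contribution is to observe that it can be carried out inside $\mathcal P_{\alpha,\gamma}$ for all admissible constants.

The second is the theory of lower bounds under margin conditions. Massart and Nédélec [2006] treat classification when the Bayes rule lies in a given class. Kitagawa and Tetenov [2018] obtain the welfare-regret exponent $(1+\alpha)/(2+\alpha)$ under strict overlap with the oracle in the class. Barnhard et al. [2026] use a two-point experiment with a rare covariate value and independently randomized treatment, which is also the shape of our second construction.

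Theorem 2 takes two ingredients from CausalSmith [2026]: the scales $h$, $h^\alpha$, $h^\beta$, and the use of a large contrast outside the informative block. Its pointwise inequality is a linearized form of Le Cam's affinity bound [Le Cam, 1986; Tsybakov, 2009, Section 2.4].

The original proof is the only earlier proof of the joint margin–overlap bound that we know. Table 1 compares it with the two given here.

**Table 1: Three proofs of the lower bound**

| | CausalSmith [2026] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Propensity | Calibrated on a block, $1/2$ elsewhere | $1/2$ | Constant |
| Overlap-decay check | Three parameter regimes | The event is empty | One inequality each for $\gamma=0$ and $\gamma>0$ |
| Statistical step | Chi-square bound, tensorization, testing lemma, thresholding | Two samples coincide | One pointwise inequality |
| Conclusion | $c\,n^{-r_\star}$ for large $n$ | $1$ for all $n$ | $(\kappa/8)\,n^{-r_\star}$ for all $n$, with prescribed oracles |

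## 3 Setup and Assumptions

An observation is $O=(X,A,Y)\in\mathcal X\times\{0,1\}\times[-1,1]$, and the sample consists of $n$ independent draws from a law $P$. We take $\mathcal X=[0,1]$, as in the original lower-bound construction. Each law comes with measurable versions of

$$e_P(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E_P[Y\mid A=a,X=x].$$

Write $P_X$ for the covariate marginal, $\tau_P=\mu_1-\mu_0$ for the contrast, and $p_P=\min\{e_P,1-e_P\}$. A policy is a measurable map $\pi:\mathcal X\to\{0,1\}$.

**Assumption 1** (Constants and policy class). *The constants satisfy $\alpha,\gamma\ge0$, $\;C_m,C_o,c_o>0$, $\;0<u_0<2$, and $0<\underline p\le1/2$. The class $\Pi$ is a nonempty set of policies.*

The original theorem assumes all of this. It also requires $\underline p\le1/4$ and several inequalities for an auxiliary constant $c_B$, which we do not need.

**Definition 1** (Oracle and regret). *The oracle is $\pi_P^\star=\mathbf 1\{\tau_P\ge0\}$, and the regret of a policy $\pi$ is*

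$$R_P(\pi)=\int(\pi_P^\star-\pi)\,\tau_P\,dP_X .$$

**Definition 2** (Law class). *A law $P$ belongs to $\mathcal P_{\alpha,\gamma}$ if the following hold.*

1. ***Boundedness and positivity.*** *$|\mu_0|,|\mu_1|\le1$ everywhere, and $0<e_P(X)<1$ almost surely.*
2. ***Margin.*** *$P_X\{0<|\tau_P|\le u\}\le C_mu^\alpha$ for $0<u\le u_0$.*
3. ***Zero effect.*** *Either $P_X\{\tau_P=0\}=0$, or each $\pi\in\Pi$ equals $\pi_P^\star$ almost everywhere on $\{\tau_P=0\}$.*
4. ***Overlap decay.*** *For $0<u\le u_0$ and $0<v\le c_ou^\gamma$,*
$$P_X\{p_P\le v,\ 0<|\tau_P|\le u\}\le C_ou^\alpha v^{1/\gamma},$$
*where $v^{1/\gamma}$ is read as $1$ if $\gamma=0$.*
5. ***Strict-overlap endpoint.*** *If $\gamma=0$, then $p_P(X)\ge\underline p$ almost surely.*

**Definition 3** (Minimax regret). *An estimator $\widehat\pi$ maps samples to $\Pi$, with $R_P(\widehat\pi)$ a measurable function of the sample for each $P$. The minimax regret is*

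$$M_n(\alpha,\gamma)=\inf_{\widehat\pi}\ \sup_{P\in\mathcal P_{\alpha,\gamma}}\mathbb E_P R_P(\widehat\pi).$$

Both proofs use the following property of regret.

**Lemma 1** (Opposite contrasts). *Regret is nonnegative. If $P$ and $P'$ have the same covariate marginal and $\tau_{P'}=-\tau_P$ on a measurable set $B$, then every policy $\pi$ satisfies*

$$R_P(\pi)+R_{P'}(\pi)\ge\int_B|\tau_P|\,dP_X .$$

## 4 Minimax Lower Bound

The witness laws are fair randomized experiments without outcome noise. They do not depend on $\alpha$ or $\gamma$.

**Definition 4** (Sign-pattern laws). *Partition $[0,1]$ into $k$ intervals of length $1/k$. Let $\Sigma_k$ be the set of the $2^k$ functions $\sigma:[0,1]\to\{-1,1\}$ that are constant on each interval. Under $P_\sigma$, the covariate $X$ is uniform, $A$ is an independent fair coin, and*

$$Y=(2A-1)\,\sigma(X).$$

**Theorem 1** (Minimax lower bound). *Under Assumption 1, for every $n\ge1$,*

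$$M_n(\alpha,\gamma)\ge1\ge n^{-r_\star}.$$

*In particular, Theorem 3 of CausalSmith [2026] holds with $c=1$ at every sample size.*

Since $|\tau_P|\le2$, regret never exceeds $2$. Theorem 1 therefore determines $M_n(\alpha,\gamma)$ up to a factor of two.

## 5 Lower Bound under Oracle Inclusion

This section is not needed for the original theorem. It shows that a short proof remains available after the oracle is restricted. Define

$$M_n^{\rm in}(\alpha,\gamma)=\inf_{\widehat\pi}\ \sup_{P\in\mathcal P_{\alpha,\gamma}:\ \pi_P^\star\in\Pi}\mathbb E_PR_P(\widehat\pi).$$

Some richness of $\Pi$ is now necessary, because this risk is zero when $\Pi$ has one member.

**Definition 5** (Two laws with prescribed oracles). *Let $\pi_+,\pi_-$ be policies that agree at some point and differ at some point. Put $B=\{\pi_+\ne\pi_-\}$ and $s=2\pi_+-1$. Fix $h\in(0,1]$ and $m,q\in(0,1/2]$, and choose any covariate law giving $B$ mass $m$; two point masses suffice.*

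*Under the reference law $Q$, the covariate has this law and $A\sim\mathrm{Bernoulli}(q)$ is independent of it. Given $(X,A)$, the outcome $Y$ is a fair sign if $X\in B$, and equals $(2A-1)s(X)$ otherwise. Set*

$$Z=s(X)\,A\,Y\,\mathbf 1\{X\in B\},\qquad dP_\pm=(1\pm hZ)\,dQ .$$

Since $|Z|\le1$ and $E_Q[Z\mid X,A]=0$, both $P_\pm$ are probability laws, and $(X,A)$ has the same distribution under them as under $Q$. Their propensity is the constant $q$. Their regressions are $\mu_a=\pm ahs$ on $B$ and $\mu_a=(2a-1)s$ elsewhere. Hence

$$\tau_{P_\pm}=\pm hs\ \text{ on }B,\qquad \tau_{P_\pm}=2s\ \text{ off }B,\qquad \pi^\star_{P_\pm}=\pi_\pm .$$

Conditions 1 and 3 of Definition 2 therefore hold. For $0<u\le u_0<2$, the probabilities in conditions 2 and 4 are, respectively,

$$m\,\mathbf 1\{h\le u\}\qquad\text{and}\qquad m\,\mathbf 1\{h\le u,\ q\le v\}.\tag{1}$$

**Lemma 2** (Two-point regret bound). *If $nmqh^2\le1/4$, then every estimator satisfies*

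$$\max_{P\in\{P_+,P_-\}}\mathbb E_PR_P(\widehat\pi)\ge\frac{mh}{8}.$$

The lemma rests on the identity $(1+hZ)(1-hZ)=1-h^2Z^2$. The two sample likelihood ratios have mean one and their product is near one on average. Neither can often be very small, because the other would then often be large.

Put

$$\lambda=\begin{cases}C_o,&\gamma=0,\\ C_o\,(2^{1+\alpha}c_o^{\alpha})^{-1/\gamma},&\gamma>0,\end{cases}\qquad\quad \kappa=\min\{1/2,\ C_m,\ \lambda\}.$$

**Theorem 2** (Lower bound with prescribed oracles). *Under Assumption 1, let $\pi_+,\pi_-$ be any policies that agree at some point and differ at some point. For every $n\ge1$ there are laws $P_\pm\in\mathcal P_{\alpha,\gamma}$, with oracles $\pi_\pm$, such that every estimator satisfies*

$$\max_{P\in\{P_+,P_-\}}\mathbb E_PR_P(\widehat\pi)\ge\frac\kappa8\,n^{-r_\star}.$$

*Consequently $M_n^{\rm in}(\alpha,\gamma)\ge(\kappa/8)\,n^{-r_\star}$ whenever $\Pi$ contains such a pair, and in particular whenever $\Pi$ has at least three members.*

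The first assertion does not require $\pi_\pm\in\Pi$, so it gives a second proof of the original theorem. The oracle rules of the original construction correspond to $\pi_+\equiv1$, with $B$ a short initial interval.

## 6 Discussion, Limitations, and Open Question

Theorem 1 does not conflict with the conditional upper bound for a clipped doubly robust rule in CausalSmith [2026, Theorem 4]. That result concerns a smaller set of laws: the oracle lies in a finite-VC class, and supplied nuisance estimates are accurate. We neither use nor reprove it. Theorem 1 does show that agreement of its exponent with $r_\star$ cannot be read as minimax optimality over $\mathcal P_{\alpha,\gamma}$.

Oracle inclusion alone does not make $r_\star$ sharp either. Taking $h=1$ in Lemma 2 gives the following.

**Proposition 1** (Contrasts of constant size). *Under Assumption 1, suppose that $\gamma>0$ and that $\Pi$ has at least three members. Put $\kappa'=\min\{1/2,\,C_m,\,2^{-1/\gamma}C_o\}$. Then, for every $n\ge1$,*

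$$M_n^{\rm in}(\alpha,\gamma)\ge\frac{\kappa'}8\,n^{-1/(1+\gamma)}.$$

*If also $u_0<1$, then $M_n^{\rm in}(\alpha,\gamma)\ge1/16$.*

The first bound decays more slowly than $n^{-r_\star}$ exactly when $\gamma>(1+\alpha)/(1+\alpha+\alpha^2)$, and hence for all $\gamma>1$. The second reflects the absence of any quantitative overlap requirement where $|\tau_P|>u_0$. We leave open the exact order of $M_n^{\rm in}(\alpha,\gamma)$ for finite-VC classes when $\gamma>0$ and $1\le u_0<2$.

# Appendices

## A Verification Note

Definitions 1, 2, and 3 restate Definitions 1, 4, and 5 of CausalSmith [2026]. Theorem 1 depends on the oracle being unrestricted in the law class. The original paper says explicitly that oracle inclusion is not part of that class, both after its Assumption 5 and after its Definition 4. Our comparison is with its printed statements, and the proofs below have not been machine-checked.

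The choice $\mathcal X=[0,1]$ is inessential. Suppose singletons are measurable. Then Theorem 1 holds on any infinite covariate space, with $k$ equally likely points in place of the intervals. Theorem 2 holds on any covariate space with at least two points.

## B Proofs of the main results

**Proof of Lemma 1.** The integrand of $R_P(\pi)$ is $\max\{\tau_P,0\}-\pi\tau_P$, which is nonnegative. On $B$, the integrands for $P$ and $P'$ sum to $\max\{\tau_P,0\}+\max\{-\tau_P,0\}=|\tau_P|$. $\square$

**Proof of Theorem 1.** Fix $k>n$ and an estimator $\widehat\pi$.

*Step 1: membership.* Under $P_\sigma$ the propensity is $1/2$ and $\mu_1=-\mu_0=\sigma$, so conditions 1 and 5 of Definition 2 hold. The contrast $2\sigma$ has absolute value $2>u_0$, so the events in conditions 2, 3, and 4 are empty. Thus $P_\sigma\in\mathcal P_{\alpha,\gamma}$.

*Step 2: pairing.* The law of $W=(X_i,A_i)_{i\le n}$ does not depend on $\sigma$. Let $\widehat\pi_\sigma$ be the estimator's output on the sample $\big(X_i,A_i,(2A_i-1)\sigma(X_i)\big)_{i\le n}$, which has law $P_\sigma^{\otimes n}$.

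Fix a value of $W$, and let $B$ be the union of the intervals containing no $X_i$. Its length is at least $1-n/k$. Let $\sigma'$ be $\sigma$ with its sign reversed on $B$. The two patterns produce the same sample, so $\widehat\pi_{\sigma'}=\widehat\pi_\sigma$, and Lemma 1 gives

$$R_{P_\sigma}(\widehat\pi_\sigma)+R_{P_{\sigma'}}(\widehat\pi_{\sigma'})\ge2\,(1-n/k).$$

Since $\sigma\mapsto\sigma'$ permutes $\Sigma_k$, averaging over $\sigma$ yields

$$2^{-k}\sum_{\sigma\in\Sigma_k}R_{P_\sigma}(\widehat\pi_\sigma)\ge1-n/k .$$

This holds for every value of $W$. Taking expectations, some $\sigma$ has $\mathbb E_{P_\sigma}R_{P_\sigma}(\widehat\pi)\ge1-n/k$. Hence $M_n(\alpha,\gamma)\ge1-n/k$. Letting $k\to\infty$ gives $M_n(\alpha,\gamma)\ge1$, and $1\ge n^{-r_\star}$ because $r_\star>0$. $\square$

This completes the proof of the original theorem. The remaining proofs concern Sections 5 and 6.

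**Proof of Lemma 2.** Let $L_\pm=\prod_{i=1}^n(1\pm hZ_i)$ be the density of $P_\pm^{\otimes n}$ with respect to $Q^{\otimes n}$. Then $\mathbb E_QL_\pm=1$ and $L_+L_-=\prod_i(1-h^2Z_i^2)\in[0,1]$. Since $E_QZ^2=mq$,

$$\mathbb E_Q[L_+L_-]=(1-mqh^2)^n\ge1-nmqh^2\ge\tfrac34 .$$

If $0\le a\le b$ and $ab\le1$, then $ab\le\sqrt{ab}\le a+b/4$ by the arithmetic–geometric mean inequality. Therefore, pointwise,

$$\min\{L_+,L_-\}\ge L_+L_--\tfrac14(L_++L_-).$$

By Lemma 1, the two regrets of any policy are nonnegative and sum to at least $mh$. The sum of the two risks is thus

$$\mathbb E_Q\big[L_+R_{P_+}(\widehat\pi)+L_-R_{P_-}(\widehat\pi)\big]\ge mh\,\mathbb E_Q\min\{L_+,L_-\}\ge mh\left(\tfrac34-\tfrac12\right)=\frac{mh}4 .$$

The larger risk is at least half of this. $\square$

**Proof of Theorem 2.** In Definition 5 take

$$h=n^{-1/(2+\alpha+\beta)},\qquad m=\kappa h^\alpha,\qquad q=h^\beta/2 .$$

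*Step 1: membership.* By (1), conditions 2 and 4 need checking only when $h\le u$. Condition 2 then follows from $m\le C_mh^\alpha\le C_mu^\alpha$.

If $\gamma=0$, condition 4 follows in the same way from $\kappa\le C_o$, and condition 5 holds because $q=1/2$.

If $\gamma>0$, then by (1) we may also assume $q\le v\le c_ou^\gamma$. Using $\beta(1+\alpha)/\gamma=\alpha$,

$$C_ou^\alpha v^{1/\gamma}\ge C_o\,(q/c_o)^{\alpha/\gamma}q^{1/\gamma}=\lambda h^\alpha\ge m .$$

Thus $P_\pm\in\mathcal P_{\alpha,\gamma}$.

*Step 2: the bound.* We have $nmqh^2=\kappa/2\le1/4$ and $mh=\kappa n^{-r_\star}$, so Lemma 2 gives the displayed inequality. If $\pi_\pm\in\Pi$, both laws enter the supremum defining $M_n^{\rm in}$.

Finally, given distinct $\pi_1,\pi_2,\pi_3\in\Pi$, at least one of $\pi_2,\pi_3$ is not $1-\pi_1$. That policy agrees with $\pi_1$ at some point and differs from it at some point. $\square$

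**Proof of Proposition 1.** Choose $\pi_\pm\in\Pi$ as in the preceding proof, and take

$$h=1,\qquad m=\kappa'n^{-1/(1+\gamma)},\qquad q=\tfrac12\,n^{-\gamma/(1+\gamma)}.$$

By (1), only $u\ge1$ and $v\ge q$ need checking. For these, $m\le C_m\le C_mu^\alpha$ and $m\le C_oq^{1/\gamma}\le C_ou^\alpha v^{1/\gamma}$. Hence $P_\pm\in\mathcal P_{\alpha,\gamma}$. Since $nmq=\kappa'/2\le1/4$, Lemma 2 gives the first bound.

If $u_0<1$ and $h=1$, both probabilities in (1) vanish for all $m$ and $q$. Lemma 2 with $m=1/2$ and $q=1/(2n)$ gives the second bound. $\square$
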